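# Assemblies of Neurons Learn Deep Circuits from Suitably Ordered Unlabeled Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabagia, Papadimitriou and Vempala showed that a randomly connected brain area with Hebbian plasticity learns well-separated classes when examples of each class arrive consecutively. They suggested that a hierarchy of areas could learn harder tasks. We prove that, in a variant of their model, one randomly wired hierarchy of polynomial size learns every Boolean circuit of a given size and bounded fan-in, under every input distribution, from a suitably ordered stream of unlabeled stimuli. The stream revisits a fixed sample of polynomial size. For each gate and its negation, it must contain recurring, sufficiently long episodes that over-represent the stimuli satisfying it. The bias may be slight, and the episodes may be unmarked and in random order. The network forms an assembly for every gate that is not almost constant, and these assemblies generalize to new stimuli. If one-way functions exist, this includes classes that no efficient algorithm can learn from independent labeled examples. With fresh stimuli in place of a fixed sample, the bounds remain polynomial for logarithmic depth and gates bounded away from constant. Our variant adds sparse non-plastic areas, timed critical periods, and a homeostasis step that discounts baseline presynaptic activity. The last addition is unnecessary when half the neurons of each area fire, the gates are self-dual, and the sample is closed under complement.

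## 1 Introduction

Animals acquire concepts that are built from other concepts, often through many levels, and they do so with almost no labeled data. Deep networks also build such concepts, but they are trained by passing errors backwards, and it is unclear whether the cortex can do this. The cortex does have largely random wiring, local inhibition and Hebbian plasticity. The Assembly Calculus (Papadimitriou et al., 2020) is a mathematical model made from these ingredients. Its basic object is the *assembly*, a set of neurons that fire together to represent one concept.

Dabagia, Papadimitriou and Vempala (2022), henceforth DPV, found a way to learn in this model. When several stimuli from one class are shown in a row, an assembly forms, and it later responds to new stimuli from that class. The only supervision is the order of presentation. Their guarantees cover clustered classes and certain linear thresholds with a large margin, where the class means already tell the classes apart. They proposed that a hierarchy, with each area taking the assemblies of earlier areas as its stimuli, could go further. *How much can a random hierarchy of Hebbian areas learn from the order of its stimuli?*

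We show that, with three additions to the model and a suitable order, it learns every circuit of polynomial size and bounded fan-in. No larger class is possible, since the trained network is itself a polynomial-size circuit. The wiring and schedule of the network do not depend on the target. The network receives no error signal and is not told where episodes begin or what they are about.

Our condition on the stream is that every gate, and its negation, repeatedly has an *onset*: a change from one period to a later one in which the stimuli satisfying it become more frequent. Onsets occur, for example, if attention drifts slowly and at random among the gates and slightly biases what is seen. This is a real assumption, because it exposes the inner gates of the circuit. Some such assumption is necessary if one-way functions exist. For arbitrary depth we also require that the stream revisit a fixed sample.

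## 2 A mathematical model of the brain

We start from the model used by DPV. An *area* has $n$ neurons, and time is discrete. The input to a neuron is the total weight of its synapses from neurons that fired at the previous step. Unless the area is inhibited, the $k$ neurons with the largest inputs fire. This is the *$k$-cap*. Weights start at 1. When $j$ fires and $i$ fires one step later, a plastic synapse from $j$ to $i$ is multiplied by $1+\beta$.

Ties are broken by a fixed infinitesimal perturbation. Each feedforward synapse $e$ carries an independent standard Gaussian $\xi_e$. Tied neurons are ranked by the *tag* $\sum_e \xi_e(y_e-\frac12)$, summed over their feedforward synapses, where $y_e\in\{0,1\}$ is the presynaptic activity. Any remaining ties are broken by index.

We fix a rational sparsity $a=k/n\in(0,\frac12]$, a connection probability $p\in(0,1]$, a plasticity $\beta\in(0,1]$, and a fan-in $s\ge1$. Throughout, $C$ is a sufficiently large constant depending only on these, and $\epsilon,\delta\in(0,\frac12)$.

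**Stimuli and concepts.** A stimulus, or *frame*, is a vector $x\in\{0,1\}^d$ of pixels. It is shown for two time steps. One pixel is always 1, so the literals include both constants. In the *sensory area*, each pixel has $k/d$ neurons that fire when it is 1 and $k/d$ that fire when it is 0. We assume that $d$ divides $k$. The other sensory neurons are silent, so exactly $k$ fire.

There is an unknown distribution $\mathcal D$ on frames and an unknown circuit with $m$ gates and depth at most $L$. Each gate is an arbitrary function of at most $s$ pixels or earlier gates. A *concept* is a gate or the negation of a gate, viewed as a function of $x$.

**The hierarchy.** We use two kinds of areas.

- A *mixing area* has no plasticity and no recurrent synapses. Each neuron picks $\Delta$ presynaptic neurons independently and uniformly from its source population. Here $\Delta$ is the least integer $\Delta\ge6$ with $\Pr(\mathrm{Bin}(\Delta,a)\ge3)>a$.
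- A *column* is a learning area as in DPV. Each feedforward synapse from its source area, and each recurrent synapse, is present independently with probability $p$. All are plastic.

There are $L$ layers. Each consists of a chain of $r=2s$ mixing areas, the last of which feeds $M$ columns. The *output* of a layer is the population formed by its columns together with the sensory area. It is the source for the first mixing area of the next layer. The output of layer 0 is the sensory area alone. We suppress transmission delays, so that signals caused by one frame reach an area together.

**The learning mechanism.** Each column is assigned in advance two windows of $T$ consecutive frames: a *baseline* $B$ and a later *critical period* $W$. All windows are disjoint, and those of layer $\ell$ precede those of layer $\ell+1$. The stream is independent of the wiring.

> **Algorithm 1** (run once by each column).
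>
> 1. During $B$, remain inhibited. Let $b_j$ be the fraction of frames in $B$ on which presynaptic neuron $j$ fires.
> 2. During $W$, start from rest and follow the $k$-cap and plasticity rules.
> 3. Apply homeostasis. If neuron $i$ fired $t_i$ times, divide each feedforward weight $w_{ji}$ by $(1+\beta)^{b_jt_i}$. Then normalize the feedforward weights of each neuron to sum to 1.
> 4. Become *mature*: freeze the weights, and answer every later frame from rest, using feedforward input only.

Step 2 is the training procedure of DPV, and answering from rest is how they test. Our three additions are the mixing areas, the timed critical periods, and the division in step 3, which we call *centering*. Centering is local. It removes the potentiation that the presynaptic neuron would have caused at its baseline rate.

We say the network **learns the circuit to error $\epsilon$** if every concept $g$ satisfies one of the following.

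- Some column of layer $L$ holds an assembly of $k$ neurons, and each of them fires exactly when $g(x)=1$, except with probability at most $\epsilon$ over $x\sim\mathcal D$.
- The concept $g$ differs from a constant with probability at most $\epsilon$.

### Related work

Forming one assembly per area follows the "split" architecture of DPV's experiments. Our proof that an assembly forms is a simple dense case of the projection analysis of Papadimitriou and Vempala (2019). Dabagia, Papadimitriou and Vempala (2023) showed that assemblies can simulate Turing machines, and can memorize a finite automaton when its state and symbol assemblies are made to fire along each transition. Here, only sensory neurons are made to fire.

The closest results in learning theory use labels for intermediate concepts. Rivest and Sloan (1988) learn any polynomial-size circuit from a teacher who supplies labeled examples of the gates in order. Daniely (2026) shows that layerwise gradient training learns label hierarchies of polynomial depth, without knowing the order, when every example carries all its labels. His gates, which are polynomial threshold functions, are more general than ours. Like him, we fit one sample exactly and then apply a generalization bound. Our learner uses no labels for the gates and no gradients, and Algorithm 1 is its only learning rule.

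Temporal contiguity as a learning signal is due to Földiák (1991) and Wiskott and Sejnowski (2002). Hyvärinen and Morioka (2016) contrast time windows to obtain identifiability of latent sources, and each of our columns is a small contrast of this kind. Temporal correlations are known to give efficient supervised algorithms for DNF formulas and juntas (Bshouty et al., 2005; Cornacchia et al., 2026).

The components we use are classical. Centering is a multiplicative form of the covariance rule (Sejnowski, 1977). Sparse random expansion goes back to Marr (1969), and generating and selecting features layer by layer goes back to Ivakhnenko (1971). Our selection argument is one of exponential weights (Littlestone and Warmuth, 1994).

## 3 Results

In our first setting, the stream revisits a finite set $R$ of frames, the *repertoire*. A pair of windows $(B,W)$ made of frames from $R$ is an **onset of $g$ with margin $\rho$** if every $x\in R$ occurs

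- at least $\rho$ more times in $W$ than in $B$ when $g(x)=1$, and
- at least $\rho$ fewer times in $W$ than in $B$ when $g(x)=0$.

One onset per concept and layer is enough. The rest of the stream may be arbitrary.

**Theorem 1 (Arbitrary Depth).** *Let $R$ be the set of frames obtained in $N$ independent draws from $\mathcal D$, and let the stream depend on $R$ in any way. Assume*
$$n\ge C(dM)^C\ln\frac{nNTmL}{\delta},\qquad N\ge \frac C\epsilon\Big(LM^3n^4+\ln\frac m\delta\Big).$$
*With probability at least $1-\delta$ the following implication holds. Suppose that, for every $\ell\le L$ and every concept $g$ of depth at most $\ell$ that is not constant on $R$, the windows of some column in layer $\ell$ form an onset of $g$ with margin $\beta^{-1}\ln(4nN/a)$. Then the network learns the circuit to error $\epsilon$.*

The two size conditions are compatible, because the first depends only logarithmically on $N$ and $T$.

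Onsets need not be planned, ordered, or aligned with the windows. Consider the following **wandering attention** stream with bias $\theta\in(0,1]$ and span $T$. A hidden state is either *idle* or one of the $2m$ concepts. Before each frame, with probability $1/T$, the state is redrawn uniformly. Frames are drawn uniformly from $R$, with one exception. In state $g$, with probability $\theta$, the frame is drawn uniformly from $\{x\in R:g(x)=1\}$, if that set is nonempty.

**Theorem 2 (Wandering Attention).** *Given $d,m,L,\theta,\epsilon,\delta$, there are $n,M,N,T$, polynomial in $dmL/(\theta\epsilon\delta)$, and a schedule of windows with the following property. For every circuit and every $\mathcal D$, let $R$ come from $N$ independent draws, and show $4TML$ frames of the wandering attention stream with bias $\theta$ and span $T$. Then the network learns the circuit to error $\epsilon$ with probability at least $1-\delta$.*

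Next we remove the repertoire. Let $\theta\in(0,1]$ and $\kappa\ge1$. A pair $(B,W)$ is a **fresh $(\theta,\kappa)$-onset of $g$** if its frames are independent of each other and of earlier windows, with laws $Q^-$ in $B$ and $Q^+$ in $W$, where for all $x$
$$\theta\,\mathcal D(x)\le(2g(x)-1)\big(Q^+(x)-Q^-(x)\big)\le\kappa\theta\,\mathcal D(x).$$
Other statistics may change during such an onset, provided that $g$ determines the direction of the change. Put $K=5\kappa\Delta^r/a$.

**Theorem 3 (Fresh Stimuli).** *Let $\zeta=\epsilon K^{-L}$ and $\Lambda=\ln(nTmL/(\zeta\delta))$, and assume*
$$n\ge C(dM)^C\Lambda,\qquad T\ge C\Lambda/(\theta\zeta)^2.$$
*Suppose that, for every $\ell\le L$ and every concept $g$ of depth at most $\ell$, the windows of some column in layer $\ell$ form a fresh $(\theta,\kappa)$-onset of $g$. Then the network learns the circuit to error $\epsilon$ with probability at least $1-\delta$.*

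**Remark.** These bounds are polynomial when $\kappa$ is constant and $L=O(\log d)$. For example, suppose every gate is true with probability in $[\pi,1-\pi]$, and run wandering attention on $\mathcal D$ instead of $R$. Given the hidden states, an idle baseline followed by a critical period in state $g$ is a fresh $(\theta\pi,\pi^{-2})$-onset.

Once the circuit has been learned, a new classification task needs few examples.

**Theorem 4 (Classification).** *Let $f$ be a function of at most $s$ gates, with $\Pr_{\mathcal D}(f=1)\in[\pi,1-\pi]$. Suppose the network has learned the circuit to error $a\pi\epsilon/(5\Delta^r)$, and $n\ge C(dM)^C\ln(nm/(\pi\epsilon\delta))$. Add a layer with one column. Show it*
$$T_0=\Big\lceil \frac{C}{(\pi\epsilon)^2}\ln\frac{n}{\pi\epsilon\delta}\Big\rceil$$
*independent negative examples as its baseline, and then $T_0$ independent positive examples as its critical period. With probability at least $1-\delta$, an assembly forms in which every neuron computes $f$ with error at most $\epsilon$.*

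**Remark (Indistinguishable classes).** If one-way functions exist, there are pseudorandom functions $f$ with polynomial-size circuits (Goldreich et al., 1986; Håstad et al., 1999). For a random key, no polynomial-time algorithm predicts $f$ on a uniform input with non-negligible advantage from independent labeled examples. In particular, it cannot do so from the repertoire labeled by $f$. For all but a negligible fraction of keys, $\Pr(f=1)\in[\frac13,\frac23]$. So Theorems 2 and 4 classify these two classes to any constant error, using the same repertoire ordered by wandering attention and logarithmically many labeled examples.

Finally, centering can be dropped in a symmetric setting. Write $\bar x$ for the complement of $x$, and $\bar W$ for the window obtained by complementing every frame of $W$. A function is *self-dual* if $F(\bar y)=1-F(y)$. Majority and negation are self-dual, and every circuit is a restriction of a circuit of self-dual gates with one more input.

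**Theorem 5 (Uncentered Homeostasis).** *Let $a=\frac12$, omit the constant pixel, and assume all gates are self-dual. Let $R$ consist of $N$ independent draws and their complements. Omit centering from Algorithm 1. Then Theorem 2 still holds. Theorem 1 holds with the onset condition imposed on $(\bar W,W)$, with margin $2\beta^{-1}\ln(16nN)$.*

**Proof overview.** The proofs go by induction on the layers, with three steps per layer.

- If some concepts are represented in the output of one layer, random mixing produces neurons for every function of $s$ of them.
- Recurrent plasticity keeps one assembly firing throughout a critical period. Its weights become exponential in the rise of each presynaptic firing rate.
- During an onset of $g$, the function whose rate rises most is $g$ itself, so the weights concentrate on neurons that compute $g$. The untrained neurons of the column supply a firing threshold through the $k$-cap.

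The last step turns a rare feature into a full assembly, which keeps the width bounded as the depth grows. Columns that see no onset need no analysis, since we use only that $k$ of their neurons fire. On a repertoire, an error below $1/N$ is zero, so errors do not accumulate.

## 4 Discussion

In the model studied here, the order of presentation can convey any polynomial-size circuit to a random Hebbian hierarchy. The classes need not be separated in the sensory area, because each layer builds the features that separate the next level of concepts.

The results concern what is possible in polynomial time. The exponents are large, and we report no simulations. An onset is a long episode dominated by one concept, whereas in natural experience many concepts persist at once. It would be valuable to handle that case, and to open critical periods without a clock.

Three further questions remain open. Can fresh stimuli give bounds that are polynomial in the depth? Can centering be removed when caps are sparse? Can threshold gates of unbounded fan-in be learned without onsets for their partial computations?

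## Appendix: Proofs

### Preliminaries

Fix a distribution $\mu$ on frames and a number $\zeta\in(0,1)$. Every neuron $j$ in the sensory area, a mixing area or a mature column computes a Boolean function $h_j$ of the frame. Let
$$\mathrm{err}(j,g)=\mu\{x:h_j(x)\ne g(x)\}.$$
A population **$(q,\eta)$-represents** $g$ if at least a $q$ fraction of its neurons have $\mathrm{err}(j,g)\le\eta$. Put
$$q_0=\frac{a}{d(M+1)},\qquad \gamma=(q_0/2)^{\Delta^r}.$$
The output of every layer $(q_0,0)$-represents every literal. Any one assembly makes up at least a $q_0$ fraction of that output. On every frame, exactly an $a$ fraction of the output fires, however its columns were trained.

Call an event **very likely** if it fails with probability at most
$$(nTm/\zeta)^{c}\exp\!\big(-n/(c(dM)^{c})\big)$$
for a constant $c$ depending only on $a,p,\beta,s$. We choose $C$ after $c$. If
$$n\ge C(dM)^C\ln\frac{nTmL}{\zeta\delta},\tag{1}$$
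then any $O(mL)$ very likely events hold together with probability at least $1-\delta/2$. Note that $d\le n$.

The first lemma shows that mixing generates all the candidates we need.

**Lemma 1 (Mixing).** *Condition on the layers below $\ell$. Let $F$ be a family of literals and concepts that contains all literals and is closed under negation. Suppose the output of layer $\ell-1$ $(q_0,\eta)$-represents every member of $F$. Then, very likely, the last mixing area of layer $\ell$ $(\gamma,\Delta^r(\eta+\zeta))$-represents every function of at most $s$ members of $F$. If $\eta=0$ and $\mu$ is uniform on fewer than $1/\zeta$ frames, it $(\gamma,0)$-represents them.*

*Proof.* We first check that
$$\sigma=\min\big\{\Pr(\mathrm{Bin}(\Delta,a)\ge3)-a,\ \ a-\Pr(\mathrm{Bin}(\Delta,a)\ge4)\big\}$$
is positive. The first term is positive by the definition of $\Delta$. For the second,
$$\Pr(\mathrm{Bin}(\Delta,a)\ge4)<\Pr(\mathrm{Bin}(\Delta-1,a)\ge3)\le a.$$
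When $\Delta>6$, the last inequality follows from minimality. When $\Delta=6$, it says $10a^3-15a^4+6a^5\le a$. This holds because the left side is convex on $[0,\frac12]$ and there is equality at both endpoints.

Now consider one mixing area. Suppose its source $(q,\eta')$-represents a family $F'$ containing the constant 0. On a fixed frame, the inputs to its neurons are independent $\mathrm{Bin}(\Delta,a)$ variables. Call the frame *regular* if at most $k$ neurons have input at least 4, and at least $k$ have input at least 3. On a regular frame, every neuron with input at least 4 fires, and no neuron with input at most 2 fires.

By Hoeffding's inequality, a fixed frame is irregular with probability at most $2e^{-2\sigma^2n}$. By Markov's inequality, the irregular frames have $\mu$-measure at most $\zeta$, except with probability $2\zeta^{-1}e^{-2\sigma^2n}$.

Fix $f_1,f_2,f_3\in F'$. With probability at least $q^\Delta$, a neuron draws its first two synapses from neurons representing $f_1$, the next two from neurons representing $f_2$, the next two from neurons representing $f_3$, and the remaining $\Delta-6$ from neurons representing 0. By Chernoff's bound, every triple has at least $q^\Delta n/2$ such neurons, except with probability $|F'|^3e^{-q^\Delta n/8}$.

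Outside a set of frames of measure $\Delta\eta'$, such a neuron has input $2(f_1+f_2+f_3)$. So the area $(q^\Delta/2,\Delta\eta'+\zeta)$-represents $\mathrm{Maj}(f_1,f_2,f_3)$. This includes $\mathrm{Maj}(f,f,f)=f$.

Apply this step $r$ times. The fractions $q_{i+1}=q_i^\Delta/2$ satisfy $q_i\ge2(q_0/2)^{\Delta^i}\ge\gamma$. The families have size at most $(2d+2m)^{3^r}$, and the final error is at most $\Delta^r(\eta+\zeta)$. Hence, very likely, all majority formulas of depth at most $r$ over $F$ are represented. In the uniform case with $\eta=0$, each step gives error at most $\zeta$, which must be zero.

Finally, every function $G$ of $s$ variables is a majority formula of depth at most $2s=r$ in the variables, their negations and constants. This follows by induction from
$$G=\mathrm{Maj}\big(\mathrm{Maj}(y,G|_{y=1},0),\ \mathrm{Maj}(\bar y,G|_{y=0},0),\ 1\big).\qquad\blacksquare$$

For the next two lemmas, fix a column with source area $H$. Condition on the stream and on all upstream areas. The wiring of the column is independent of these. Write $e(i,X)$ for the number of synapses from a set $X$ to neuron $i$. Define the *score* of a function $h$ by
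$$S(h)=\sum_{x\in W}h(x)-\sum_{x\in B}h(x),$$
where frames are counted with multiplicity.

**Lemma 2 (Creation).** *Very likely, one set $A$ of $k$ neurons fires at all $2T$ steps of the critical period. In that case, after homeostasis, each $i\in A$ has feedforward weights $w_{ji}$ proportional to $(1+\beta)^{2S(h_j)}$, and every other neuron has equal feedforward weights.*

*Proof.* Let $X_1,\dots,X_T\subseteq H$ be the responses to the frames of $W$, and let $A$ be the first cap. Since the column starts from rest, $A$ is independent of the recurrent wiring. Thus each $e(i,X_t)$ and each $e(i,A)$ is binomial with $k$ or $k-1$ trials and success probability $p$. For $k\ge12/\beta$, Chernoff's bound puts all of them in $(1\pm\beta/6)kp$, except with probability $2n(T+1)e^{-\beta^2kp/432}$.

A neuron that has never fired then has input at most $2(1+\beta/6)kp$. At step 2 the first frame is still showing, so $i\in A$ receives $(1+\beta)e(i,X_1)+e(i,A)$. At any later step, if $A$ has fired throughout, $i\in A$ receives at least $e(i,X_t)+(1+\beta)e(i,A)$, where $X_t$ is the current response. Both quantities are at least
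$$(2+\beta)(1-\beta/6)kp>2(1+\beta/6)kp.$$
By induction, $A$ fires at every step.

A synapse from $j$ to $i\in A$ is therefore potentiated $2\sum_{x\in W}h_j(x)$ times. Centering subtracts $2Tb_j=2\sum_{x\in B}h_j(x)$ from this exponent. The other neurons never fire, so only normalization changes their weights. $\blacksquare$

**Lemma 3 (Selection).** *Let $g$ be a Boolean function, and let $J\subseteq H$ have size at least $\gamma n$. Suppose that*
$$S(h_j)\ge S(h_{j'})+\beta^{-1}\ln(n/\zeta)$$
*whenever $j\in J$ and $\mathrm{err}(j',g)>\eta$. Then, very likely, an assembly $A$ forms and every $i\in A$ has $\mathrm{err}(i,g)\le(2\eta+3\zeta)/a$.*

*Proof.* Assume the event of Lemma 2. Except with probability $ne^{-p\gamma n}$, every neuron of the column has a synapse from $J$. Fix $i\in A$. Since $(1+\beta)^2\ge e^\beta$, each synapse to $i$ from a neuron with error above $\eta$ has normalized weight at most $\zeta/n$. The input $u_i(x)=\sum_jw_{ji}h_j(x)$ therefore satisfies
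$$\mathbb E_\mu|u_i-g|=\sum_jw_{ji}\,\mathrm{err}(j,g)\le\eta+\zeta.$$
So $|u_i-g|<a/2$ outside a set of measure $2(\eta+\zeta)/a$.

Call a frame, with response $X\subseteq H$, *calm* if every neuron $i'$ of the column has
$$e(i',X)\in(1\pm\tfrac15)kp\quad\text{and}\quad e(i',H)\in(1\pm\tfrac15)np.$$
By the Chernoff and Markov inequalities, the frames that are not calm have measure at most $\zeta$, except with probability $4n\zeta^{-1}e^{-kp/75}$. On a calm frame, each neuron $i'\notin A$ has input $e(i',X)/e(i',H)\in[2a/3,3a/2]$.

Take a calm frame with $|u_i-g|<a/2$. If $g=1$, then $u_i>3/4\ge3a/2$. Only the other $k-1$ neurons of $A$ can outrank $i$, so $i$ fires. If $g=0$, then $u_i<a/2$. All $n-k\ge k$ neurons outside $A$ outrank $i$, so $i$ is silent. Hence
$$\mathrm{err}(i,g)\le2(\eta+\zeta)/a+\zeta\le(2\eta+3\zeta)/a.\qquad\blacksquare$$

The last lemma combines these steps for fresh stimuli.

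**Lemma 4 (One Layer).** *Let $\mu=\mathcal D$, and assume the hypothesis of Lemma 1 with $\eta=\zeta$. Let $g$ be a function of at most $s$ members of $F$. Suppose a column of layer $\ell$ sees a fresh $(\theta,\kappa)$-onset of $g$, and $T\theta\zeta\ge\beta^{-1}\ln(n/\zeta)$. Then, apart from the failure of very likely events and an event of probability at most $2ne^{-\theta^2\zeta^2T}$, the column forms an assembly whose neurons all have error at most $K\zeta$.*

*Proof.* Lemma 1 gives a set $J$ of at least $\gamma n$ neurons in $H$ with error at most $2\Delta^r\zeta$. The functions $h_j$ are independent of the frames in the column's windows, so we may condition on them. For each $j\in H$,
$$\frac{\mathbb E S(g)-\mathbb E S(h_j)}{T}=\sum_{x:\,h_j(x)\ne g(x)}|Q^+(x)-Q^-(x)|\ \in\ \big[\theta\,\mathrm{err}(j,g),\ \kappa\theta\,\mathrm{err}(j,g)\big].$$
Each score is a sum of $2T$ independent terms of range 1. By Hoeffding's inequality, all $n$ scores are within $T\theta\zeta$ of their means, except with probability $2ne^{-\theta^2\zeta^2T}$.

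Put $\eta^*=(2\kappa\Delta^r+3)\zeta$. If $j\in J$ and $\mathrm{err}(j',g)>\eta^*$, then
$$S(h_j)-S(h_{j'})\ge T\theta(\eta^*-2\kappa\Delta^r\zeta-2\zeta)=T\theta\zeta.$$
Lemma 3 now gives error at most $(4\kappa\Delta^r+9)\zeta/a\le K\zeta$. $\blacksquare$

### Proof of Theorem 1

*Exactness on the repertoire.* Condition on $R$ and on a stream satisfying the onset condition. Let $\mu$ be uniform on $R$, and let $\zeta=a/(4N)$. The assumption on $n$ gives (1), after adjusting $C$.

We claim that the output of layer $\ell$ $(q_0,0)$-represents every literal and every concept of depth at most $\ell$. We claim also that each such concept that is not constant on $R$ is represented by an assembly. For $\ell=0$ there are only literals, and the claim holds.

Assume the claim for $\ell-1$, and let $g$ have depth at most $\ell$. If $g$ is constant on $R$, a literal of the constant pixel represents it. Otherwise, $g$ is a function of at most $s$ pixels and gates of depth at most $\ell-1$. By Lemma 1, the last mixing area of layer $\ell$ has a set $J$ of at least $\gamma n$ neurons that agree with $g$ on all of $R$.

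Take a column whose windows form an onset of $g$. Let $\nu(x)$ be the number of occurrences of $x$ in $W$ minus the number in $B$. For every Boolean function $h$,
$$S(g)-S(h)=\sum_{x\in R:\ h(x)\ne g(x)}|\nu(x)|.$$
This is zero if $h=g$ on $R$, and at least $\beta^{-1}\ln(n/\zeta)$ otherwise. Lemma 3 with $\eta=0$ gives an assembly whose neurons have error at most $3\zeta/a<1/N$. Since $|R|\le N$, their error is zero.

The induction uses $O(mL)$ very likely events, so it succeeds with probability at least $1-\delta/2$.

*Generalization.* We count the functions that a neuron can compute, over all wirings, tags and weights. The response of a mixing area or a mature column is determined by fewer than $n^2$ pairwise comparisons between its neurons. Each comparison is lexicographic in affine functions of at most $v=2Mn$ Boolean variables. On this finite domain it is a linear threshold function.

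For $v\ge2$ there are at most $2^{v^2}$ linear threshold functions of $v$ Boolean variables (Muroga, 1971). The network has $L(M+r)$ areas besides the sensory area. So every neuron computes a function from a fixed class $\mathcal H$, which contains the constants, with $\ln|\mathcal H|=O(LM^3n^4)$.

The probability that some $h\in\mathcal H$ agrees on $R$ with some concept $g$, although $\Pr_{\mathcal D}(h\ne g)>\epsilon$, is at most
$$2m|\mathcal H|e^{-\epsilon N}\le\delta/2.$$
Outside this event, every assembly neuron constructed above has error at most $\epsilon$ under $\mathcal D$. Likewise, every concept that is constant on $R$ is within $\epsilon$ of that constant. $\blacksquare$

### Proof of Theorem 2

Place a gap of $T$ frames before every window, so that the schedule has $4TML$ frames. Set
$$M=\lceil49(2m+1)^2\ln(6mL/\delta)\rceil.$$
Let $n$ be the least admissible size exceeding $(dM)^{2C}$, $dmL/(\theta\epsilon\delta)$ and a sufficiently large constant. Let $N$ be the least integer satisfying the second condition of Theorem 1 with $\delta/3$ in place of $\delta$. Let $T=\lceil N^5/\theta^2\rceil$.

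All these quantities are polynomial, and $N,T\le n^{O(1)}$. The right side of the first condition of Theorem 1 is then $O(\sqrt n\ln n)$, so that condition holds too.

Fix a window and a hidden state, and condition on everything before the preceding gap. With probability at least $1-1/e$, the state is redrawn during the gap. The last redraw selects the given state with probability $1/(2m+1)$. With probability $(1-1/T)^T\ge1/4$, there is no redraw during the window. So the whole window is spent in the given state with probability at least $1/(7(2m+1))$.

Consequently, given the past, a column has an idle baseline and a critical period in state $g$ with probability at least $1/(49(2m+1)^2)$. By the choice of $M$, every layer has such a column for every concept, except with probability $\delta/3$.

Condition on $R$ and on the hidden states. Choose one such column for each layer and each concept $g$ that is not constant on $R$. Write $R_1=\{x\in R:g(x)=1\}$. The count difference $\nu(x)$ has mean
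$$\mathbb E\,\nu(x)=\begin{cases}T\theta\,(1/|R_1|-1/|R|)\ \ge\ T\theta/N^2,& g(x)=1,\\[2pt] -T\theta/|R|\ \le\ -T\theta/N^2,& g(x)=0.\end{cases}$$
It is a sum of $2T$ independent terms of range 1. By Hoeffding's inequality,
$$\Pr\Big((2g(x)-1)\nu(x)<\frac{T\theta}{2N^2}\Big)\le e^{-T\theta^2/(4N^4)}\le e^{-N/4}.$$
A union bound over frames, concepts and layers costs $2mLNe^{-N/4}\le\delta/3$.

Thus all the required onsets occur, with margin at least $N^3/2\ge\beta^{-1}\ln(4nN/a)$. Theorem 1, applied with $\delta/3$, completes the proof. $\blacksquare$

### Proof of Theorem 3

Let $\mu=\mathcal D$ and $\zeta_\ell=\epsilon K^{\ell-L}$. We show that the output of layer $\ell$ $(q_0,\zeta_\ell)$-represents every concept of depth at most $\ell$, by an assembly. Literals are always represented exactly, so there is nothing to prove for $\ell=0$.

For the inductive step, apply Lemma 4 with parameter $\zeta_{\ell-1}$ to each concept and a column that sees its onset. Since $\zeta_{\ell-1}\ge\zeta_0=\zeta$, the assumptions give (1) and the lemma's condition on $T$. The resulting error is at most $K\zeta_{\ell-1}=\zeta_\ell$.

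The total failure probability is at most $\delta/2+4mLn\,e^{-\theta^2\zeta^2T}\le\delta$, and $\zeta_L=\epsilon$. $\blacksquare$

### Proof of Theorem 4

Let $\mu=\mathcal D$ and $\zeta=a\pi\epsilon/(5\Delta^r)$. The output of layer $L$ $(q_0,\zeta)$-represents every concept, either by an assembly or by the constant pixel.

Here $Q^+$ and $Q^-$ are $\mathcal D$ conditioned on $f=1$ and on $f=0$. Hence
$$\mathcal D(x)\le(2f(x)-1)\big(Q^+(x)-Q^-(x)\big)\le\mathcal D(x)/\pi.$$
The two windows are therefore a fresh $(1,1/\pi)$-onset of $f$, and $K\zeta=\epsilon$. Apply Lemma 4 with $T=T_0$. For large $C$, the choice of $T_0$ gives $T_0\zeta\ge\beta^{-1}\ln(n/\zeta)$ and $2ne^{-\zeta^2T_0}\le\delta/2$. The assumption on $n$ bounds the remaining failure probability by $\delta/2$. $\blacksquare$

### Proof of Theorem 5

For $a=\frac12$ we have $\Delta=6$, so the mixing step in Lemma 1 does not need the constant 0. Self-dual gates do not need constants either. Take a majority formula for $G|_{y_1=1}$, and replace 1 by $y_1$ and 0 by $\bar y_1$. The result is self-dual and agrees with $G$ when $y_1=1$, so it equals $G$. Thus Lemma 1 holds for self-dual functions without a constant pixel.

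Next we show that every neuron computes a self-dual function. Except with probability $LMn(1-p)^n$, which is absorbed in our bounds, every column neuron has a feedforward synapse. Almost surely, the tags of distinct neurons then differ on every input pattern.

Complementing a frame complements the activity of the sensory area. Suppose the activity of an area's source is complemented. Each input $u$ becomes $6-u$ in a mixing area and $1-u$ in a mature column, and each tag changes sign. The ranking of the neurons is reversed. Since $k=n/2$, the cap is complemented. By induction, $h_j(\bar x)=1-h_j(x)$ for all $j$.

Compute scores with $\bar W$ in place of $B$. Then
$$S(h_j)=2\sum_{x\in W}h_j(x)-T.$$
Without centering, the weights in Lemma 2 are therefore proportional to $(1+\beta)^{S(h_j)}$. So Lemma 3 holds with its score gap doubled.

Every concept is self-dual, so none is constant on $R$. The proof of Theorem 1 now applies with $|R|\le2N$ and $\zeta=1/(16N)$. Its generalization step uses only the $N$ independent draws.

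For Theorem 2, keep the same parameters and the same argument for the hidden states. In a critical period spent in state $g$, take $x\in R$ with $g(x)=1$. The number of occurrences of $x$ minus the number of occurrences of $\bar x$ has mean $T\theta/|R_1|\ge T\theta/N$. It is a sum of $T$ independent terms of range 2. So it is at least $T\theta/(2N)$, except with probability $e^{-T\theta^2/(8N^2)}\le e^{-N/4}$. The same union bound shows that each chosen pair $(\bar W,W)$ is an onset with the required margin. $\blacksquare$
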